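# The Minimax Rate of Sparse Principal Component Regression under the High Dimensional Elliptical Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the minimax rate of one-component sparse principal component regression with elliptical covariates and independent noise. No moments are assumed for either. The result holds when the sparsity $s$ is at least two and the sample size $n$ exceeds a constant multiple of $s\log(ed/s)$, where $d$ is the dimension. It is sharp up to absolute constants in the signal strength, the noise level, the range of the eigenvalues, the confidence level and a small contamination fraction. One estimator, computed by exhaustive search, adapts to all of these. With no condition on the spectrum, its error on uncontaminated data is $O_P\{(\nu+\sqrt{|\alpha|\nu})\sqrt{s\log(ed/s)/n}\}$, where $|\alpha|$ is the length of the coefficient vector and $\nu$ is the relative noise level. Every method that chooses its direction from the covariates alone can be worse by an unbounded factor. We also give a linear time estimator that is optimal on a narrower range, with uncontaminated data, a fixed eigengap and a signal that is neither too weak nor too strong.

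## 1 Introduction

Principal component regression (PCR) explains a response through the leading principal components of the covariates. With one component, the model is

$$Y_i=\beta^Tx_i+\epsilon_i,\qquad \beta=\alpha u,\qquad i=1,\dots,n. \tag{1.1}$$

Here $x_i\in\mathbb R^d$ has scatter matrix $\Sigma$ with eigenvalues $\lambda_1\ge\dots\ge\lambda_d$. The vector $u$ is a leading unit eigenvector with at most $s$ nonzero entries.

Han and Liu (2013) studied (1.1) for elliptical covariates. They estimate $u$ from the multivariate Kendall's tau matrix and then estimate $\alpha$ by least squares. Their Theorem 3.2 gives the error $O_P(\sqrt{s\log d/n})$ when $|\alpha|$ is bounded and $\lambda_1$ is bounded below. It needs two further assumptions. The spectrum must satisfy either $\lambda_j\asymp\lambda_1/d$ for all $j\ge2$ (their Condition 1), or $\lambda_j\asymp\lambda_1$ with a fixed relative gap (their Condition 2). The sample covariance must also converge to $\Sigma$ in sparse directions, which rules out designs such as the Cauchy.

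The best bounds we know for this problem use one of two sources of information.

The first source is the covariates. Vu and Lei (2012) and Cai et al. (2013) found the optimal rates of sparse PCA for light tails. Han and Liu (2018), Zhao et al. (2024) and Feng (2026) treat elliptical data, and Chen et al. (2018) allow contamination. All of these bounds deteriorate as the eigengap closes.

The second source is the regression equation. Gao (2020) obtained optimal rates for robust sparse regression, but the $\ell_2$ bound deteriorates as the restricted eigenvalue vanishes.

The two sources have been combined before. Cook et al. (2013) computed the asymptotic variance of the Gaussian envelope estimator in fixed dimension, and the information function $I_a$ used below appears there. Zhu and Su (2020) studied sparse envelopes. Castelli et al. (2023) gave prediction bounds for one-component partial least squares with Gaussian noise. Tsukuda and Matsuura (2026) combined the two sources in allometric regression. To our knowledge, the minimax rate of the sparse model (1.1) has not been determined, even for Gaussian data.

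Our main result gives this rate. Let $\sigma$ be a quantile scale of the noise and put $\nu=\sigma/\sqrt{\lambda_1}$. Suppose that $|\alpha|\le a$ and that $\lambda_j/\lambda_1\in[\gamma_-,\gamma_+]$ for all $j\ge2$. For $s\ge2$ and $n\ge Cs\log(ed/s)$, the minimax $\ell_2$ error at a fixed confidence level has the order of the smaller of $a$ and

$$\frac{\nu}{\sqrt n}+a\min\left\{1,\sqrt{\frac{s\log(ed/s)}{nJ_a}}\right\},\qquad J_a=\min_{\gamma_-\le t\le\gamma_+}\left\{\frac{(1-t)^2}{t}+\frac{a^2t}{\nu^2}\right\}. \tag{1.2}$$

This improves the theorem of Han and Liu in two ways.

First, the rate $\sqrt{s\log d/n}$ holds for bounded $a$ and $\nu$ without their spectral conditions and without their condition on the sample covariance. The leading eigenvalue may be repeated, and $\Sigma$ may be singular.

Second, (1.2) is the exact order, and it can be much smaller than earlier bounds. Under Condition 1 it is $O(n^{-1/2})$ for bounded $a$ and $\nu$. If only $\lambda_2\le\lambda_1/2$ is known and $a\ge\nu$, it is $\sqrt{a\nu}\sqrt{s\log(ed/s)/n}$. On that class the sparse regression bound is vacuous, and every method based on sparse PCA of the covariates loses a factor of order at least $\sqrt{a/\nu}$.

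Section 2 gives the lower bounds and Section 3 the matching upper bound. Section 4 discusses computation. Proofs are in the appendices.

## 2 Principal Component Regression under the Gaussian Model

This section shows how much information the data carry about $u$. We begin with notation.

We write $\|v\|$ for the Euclidean norm, $\|v\|_0$ for the number of nonzero entries, and $\|v\|_\Sigma^2=v^T\Sigma v$. We set $\mathrm{sign}(0)=0$. The median of an even number of values is the midpoint of the middle two. The letters $c,C$ denote positive absolute constants unless stated otherwise. Put $k(j)=j\log(ed/j)$, which increases on $[1,d]$.

Throughout, $d\ge2$, $a>0$, $\nu>0$, $0\le\gamma_-\le\gamma_+\le1$ and $\gamma_+>0$. The observations are $n$ independent draws from a law within total variation distance $\tau$ of the model. This includes Huber's contamination model, and $\tau=0$ means clean data. For a failure probability $\eta\in(0,1/8]$, define

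$$\delta_0=\sqrt{\frac{\log(1/\eta)}{n}}+\tau,\qquad \delta_s=\sqrt{\frac{k(s)}n}+\delta_0,$$

$$I_a(t)=\frac{(1-t)^2}{t}+\frac{a^2t}{\nu^2},\qquad J_a=\min_{t\in[\gamma_-,\gamma_+]}I_a(t),\qquad R=\nu\delta_0+a\min\left\{1,\frac{\delta_s}{\sqrt{J_a}}\right\},$$

where $I_a(0)=\infty$.

The two terms of $I_a(t)$ measure the information for rotating $u$ toward a direction of relative variance $t$. The first comes from the covariates and vanishes at $t=1$. The second comes from the response and vanishes at $t=0$. Their sum is smallest at $t=(1+a^2/\nu^2)^{-1/2}$, where it equals $2(\sqrt{1+a^2/\nu^2}-1)$.

Let $\mathcal G$ be the class of models (1.1) with

$$x_i\sim N\big(0,\;t\mathbf I_d+(1-t)uu^T\big),\qquad \epsilon_i\sim N(0,\nu^2)\ \text{independent of }x_i,$$

where $t\in[\gamma_-,\gamma_+]$, $t>0$, $\|u\|_0\le s$ and $a/2\le\alpha\le a$. Our first statement covers all two-step procedures, including that of Han and Liu.

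**Proposition 2.1.** *Let $2\le s\le d$, $\tau=0$ and $\delta_s\le1$. Consider any estimator $\hat\alpha\hat v$ whose unit vector $\hat v$ depends only on $x_1,\dots,x_n$. For some model in $\mathcal G$, with probability greater than $\eta$,*

$$\|\hat\alpha\hat v-\beta\|\ge c\,a\min\left\{1,\frac{\sqrt{\gamma_+}}{1-\gamma_+}\,\delta_s\right\}.$$

The next bound applies to every estimator.

**Theorem 2.2.** *Let $2\le s\le d$ and $\delta_s\le1$. For every estimator $\hat\beta$, there are a model in $\mathcal G$ and a sampling law within total variation distance $\tau$ of it such that $\|\hat\beta-\beta\|\ge c\min\{a,R\}$ with probability greater than $\eta$.*

## 3 Supervised Sparse Principal Component Regression under the Elliptical Model

We now attain the Gaussian lower bound over the whole elliptical family.

### 3.1 Elliptical Distribution

We use the standard representation $X=\mu+\xi\Gamma U$ (Fang et al., 1990). Here $\Gamma\in\mathbb R^{d\times p}$ has rank $p$, $\Gamma\Gamma^T=\Sigma$, $U$ is uniform on the unit sphere of $\mathbb R^p$, and $\xi\ge0$ is independent of $U$. We assume that the law of $X$ has no atoms.

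Let $D=X-X'$, where $X'$ is an independent copy of $X$. Then $D$ is $\Gamma$ times a spherical vector that is almost surely nonzero. This has three consequences.

- **(E1)** A function of $D$ that is invariant under positive scaling has the same law as that function of $Z\sim N(0,\Sigma)$.
- **(E2)** The characteristic function of $D$ at $w$ depends only on $\|w\|_\Sigma$. Hence $w^TD$ has the law of $\|w\|_\Sigma\,u^TD/\sqrt{\lambda_1}$, and $(2uu^T-\mathbf I_d)D$ has the law of $D$. If $w^T\Sigma v=0$, then $(w^TD,v^TD)$ has the law of $(-w^TD,v^TD)$.
- **(E3)** If $\|v\|_\Sigma>0$, then $w^TD/v^TD$ is Cauchy with location $w^T\Sigma v/\|v\|_\Sigma^2$ and scale $\min_b\|w-bv\|_\Sigma/\|v\|_\Sigma$. A zero scale means a point mass. This follows from (E1) by regressing $w^TZ$ on $v^TZ$.

### 3.2 Pairwise Sign Comparisons

Instead of estimating a matrix, we compare two directions by counting how often each gives the longer projection. Up to sign, any unit vector can be written as

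$$v=u\cos\theta+z\sin\theta,\qquad \theta\in[0,\pi/2],\quad z\perp u,\quad\|z\|=1. \tag{3.1}$$

Put $t=z^T\Sigma z/\lambda_1$, so that $t\in[\lambda_d/\lambda_1,\lambda_2/\lambda_1]$.

**Proposition 3.1.** *If $\theta>0$, then*

$$\mathbb E\,\mathrm{sign}\big(|u^TD|-|v^TD|\big)=\frac2\pi\arctan\frac{(1-t)\sin\theta}{2\sqrt t},$$

*where the right side is $1$ when $t=0$.*

The expected margin does not depend on $\xi$, and it contains the square root of the first term of $I_a(t)$. A comparison of residuals will supply the second term at the same value of $t$.

### 3.3 Model and Method

The class $\mathcal M$ consists of the models (1.1) with $X$ as in Section 3.1, noise $\epsilon$ independent of $X$, and

$$\|u\|_0\le s,\qquad|\alpha|\le a,\qquad\gamma_-\le\lambda_d/\lambda_1\le\lambda_2/\lambda_1\le\gamma_+.$$

We fix the scales through quantiles. With $\sigma=\nu\sqrt{\lambda_1}$, we require

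$$\mathbb P\big(|u^TD|\ge\sqrt{\lambda_1}\big)\ge\tfrac13,\qquad\mathbb P(|\epsilon-\mu_\epsilon|\le\sigma)\ge\tfrac12\ \text{ for some }\mu_\epsilon\in\mathbb R. \tag{3.2}$$

These are normalizations. Since $\Sigma$ is defined only up to a positive factor, every design and every noise law satisfy them for suitable $\lambda_1$ and $\sigma$. For Gaussian data we may take the covariance matrix and the standard deviation, so $\mathcal G\subset\mathcal M$. For a fixed family with finite variance, such as $t_3$, the quantile and moment scales differ by constants. The noise may be asymmetric and may contain an intercept.

Form the differences $D_i=x_{2i}-x_{2i-1}$ and $V_i=Y_{2i}-Y_{2i-1}$. Split them into three blocks $B_1,B_2,B_3$ of size $m=\lfloor n/6\rfloor$. The block $B_2$ is needed only in Section 4. The estimator has two steps.

**(i) Direction.** A candidate is a pair $p=(b,v)$ with $b\in\mathbb R$ and $\|v\|=1$. The margins of a challenger $p'=(b',v')$ against $p$ are

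$$\hat F(p',p)=\frac1m\sum_{i\in B_1}\mathrm{sign}\big(|v'^TD_i|-|v^TD_i|\big),$$

$$\hat G(p',p)=\frac1m\sum_{i\in B_1}\mathrm{sign}\big(|V_i-b\,v^TD_i|-|V_i-b'v'^TD_i|\big).$$

Let $\mathrm{pen}(v)=C_0\sqrt{k(\|v\|_0)/m}$, where $C_0$ is the absolute constant of Lemma B.3. Let $\hat p=(\hat b,\hat v)$ minimize

$$\Psi(p)=\mathrm{pen}(v)+\max_{p'}\Big[\max\{\hat F(p',p),\hat G(p',p)\}-\mathrm{pen}(v')\Big]. \tag{3.3}$$

The criterion takes finitely many values, so a minimizer exists. Ties are broken by any measurable rule.

**(ii) Length.** For a unit vector $v$, put

$$\hat\alpha(v)=\operatorname*{median}_{i\in B_3}\frac{V_i}{v^TD_i},$$

reading a ratio with zero denominator as $0$. The estimator is $\hat\beta=\hat\alpha(\hat v)\hat v$.

Several ingredients are borrowed. The comparisons are sample versions of Pitman's (1937) closeness. Their analysis follows the depth arguments of Chen et al. (2018) and Gao (2020), and resembles the tournaments of Lugosi and Mendelson (2020). The penalized form of (3.3) comes from $\rho$-estimation (Baraud et al., 2017). Step (ii) is a Theil–Sen slope (Sen, 1968). What we add is that one candidate must survive both comparisons. Since both are scale free, no relative weight has to be chosen.

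### 3.4 Theoretical Property

**Theorem 3.2.** *There are absolute constants $c,C>0$ with the following property. Let the sampling law be within total variation distance $\tau$ of a model in $\mathcal M$, and let $\delta_s\le c$. Then, with probability at least $1-\eta$,*

$$\|\hat\beta-\beta\|\le C\left[\nu\delta_0+a\min\left\{1,\frac{\delta_s}{\sqrt{J_a}}\right\}\right]=CR.$$

The estimator uses none of $s,a,\nu,\gamma_\pm,\tau,\eta$. The bound therefore holds with the tightest values that the true model allows.

The zero vector has error at most $a$, and $R\le2a$ whenever $a\ge\nu\delta_0$. Combining this with Theorem 2.2 gives the minimax rate.

**Corollary 3.3.** *Let $2\le s\le d$ and $\delta_s\le c$. The smallest error that can be guaranteed with probability $1-\eta$, uniformly over $\mathcal M$ and its $\tau$-contaminations, is of order $\min\{a,R\}$. It is attained by $\hat\beta$ when $a\ge\nu\delta_0$, and by the zero vector otherwise.*

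Minimizing $I_a$ gives the coefficient of $\delta_s$ in the main cases. In the last two rows the constants depend on those in the conditions of Han and Liu.

| Spectrum | $[\gamma_-,\gamma_+]$ | Order of $a/\sqrt{J_a}$ |
|---|---|---|
| Unrestricted | $[0,1]$ | $\nu+\sqrt{a\nu}$ |
| Eigengap only | $[0,1/2]$ | $\min\{a,\sqrt{a\nu}\}$ |
| Condition 2 | fixed, inside $(0,1)$ | $\min\{a,\nu\}$ |
| Condition 1 | $[c/d,\,1/d]$ | $\min\{a/\sqrt d,\ \nu\sqrt d\}$ |

The first row shows that, for every spectrum,

$$\|\hat\beta-\beta\|\le C\big(\nu+\sqrt{|\alpha|\nu}\big)\,\delta_s$$

under the hypotheses of Theorem 3.2. Thus $\beta$ can be estimated even when $\Sigma$ does not determine $u$ and the design is singular.

The second row and Proposition 2.1 show that two-step methods lose a factor of order at least $\sqrt{a/\nu}$ when $a\ge\nu$ and $\tau=0$.

In the last row, $k(s)\le d$ gives the error $O_P\{(a+\nu)/\sqrt n\}$ on clean data. So $\sqrt{s\log d/n}$ is not the minimax rate under Condition 1.

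## 4 Computation

Like the program analyzed by Han and Liu, (3.3) requires a search over supports. On part of the parameter range, the response lets us avoid this search.

Let $H_l$ keep the $l$ entries of largest magnitude, or all entries if $l\ge d$. Given $s$ and integers $K\ge1$ and $L\ge0$, proceed as follows.

1. Let $v$ be the normalization of $H_s(\hat g)$, where $\hat g=m^{-1}\sum_{i\in B_1}\mathrm{sign}(V_i)D_i/\|D_i\|$.
2. For $j=L,L-1,\dots,1$, take $N_j=\lfloor m/(2j^2)\rfloor$ unused differences from $B_2$. Let $\hat w$ be the coordinatewise median of the vectors $D_i/v^TD_i$ over this batch. Replace $v$ by the normalization of $H_{Ks}(\hat w)$.
3. Return $\tilde\beta=\hat\alpha(v)v$.

Step 1 is a robust form of supervised screening (Bair et al., 2006). Step 2 is a median version of the truncated power method (Yuan and Zhang, 2013). With linear time selection, the total cost is $O(nd)$.

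**Theorem 4.1.** *Let a model in $\mathcal M$ hold with $\tau=0$ and $\alpha\ne0$. Put $\gamma=\lambda_2/\lambda_1$ and $\bar\delta=\sqrt{s\log\{ed/(s\eta)\}/n}$. Assume that $(1+\nu/|\alpha|)\,\bar\delta\le c$.*

*(a) For any spectrum, the choice $L=0$ gives $\|\tilde\beta-\beta\|\le C(|\alpha|+\nu)\bar\delta$ with probability at least $1-\eta$.*

*(b) Suppose that $\gamma\le\gamma_0$ for a fixed $\gamma_0\in(0,1)$. For a suitable $K=K(\gamma_0)$ and $L=\lceil\bar\delta^{-1/4}\rceil$, with probability at least $1-\eta$,*

$$\|\tilde\beta-\beta\|\le C\big(\nu\delta_0+\sqrt\gamma\,|\alpha|\,\bar\delta\big).$$

*In (b), the constants $c$ and $C$ depend on $\gamma_0$.*

When $\bar\delta$ is small, the signal condition excludes only $|\alpha|=O(\nu\bar\delta)$. In that range the zero vector already has error $O(\nu\bar\delta)$.

If $a\gamma_+\le\nu$, then $J_a\le I_a(\gamma_+)\le2/\gamma_+$. For fixed $\eta$, $s\ge2$ and $\gamma_+\le\gamma_0$, part (b) then matches Theorem 2.2 on the subclass $a/2\le|\alpha|\le a$, provided the signal condition holds there. We do not know whether polynomial time suffices for all parameters, in particular where the rate is $\sqrt{a\nu}\,\delta_s$ with $a\gg\nu$.

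## Appendix A: Proofs for Section 2

We use standard testing bounds (Tsybakov, 2009, Chapter 2). Suppose that $M$ models have targets at pairwise distance at least $2\rho$, and pairwise Kullback–Leibler divergences at most $\kappa$. Then any estimator has error at least $\rho$ under one of them, with probability at least $e^{-n\kappa}/4$ if $M=2$, and at least $1-(n\kappa+\log2)/\log M$ in general.

**Proof of Theorem 2.2.** Let $t>0$ attain $J=J_a$. Let $P_v\in\mathcal G$ have this value of $t$, direction $v$ and $\alpha=a$. For unit vectors $v,w$ with $h=\|v-w\|$, a direct Gaussian calculation gives

$$\mathrm{KL}(P_v,P_w)=\frac{(1-t)^2}{2t}\sin^2\angle(v,w)+\frac{a^2}{2\nu^2}\Big\{th^2+\frac{1-t}{4}h^4\Big\}. \tag{A.1}$$

Suppose that $h\le\min\{1,J^{-1/2}\}$. Then $(1-t)h^2\le2t$. This is clear for $t\ge1/2$, and it follows from $J\ge(1-t)^2/t$ for $t<1/2$. Hence (A.1) is at most $Jh^2$.

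Fix $\delta\in(0,1]$ and $c_1=1/40$. We use two families.

*Rotation family.* Take $v_z=(\sqrt{1-r^2},\,rz)$, where $r=c_1\min\{1,\delta/\sqrt J\}$ and $z\in\mathbb R^{d-1}$ is a unit vector with $\|z\|_0\le s-1$. The targets are at distance $ar\|z-z'\|$. The divergences are at most $4Jr^2\le4c_1^2\delta^2$.

*Length family.* Fix the direction and take $\alpha\in\{a,\ a-c_1\min(a,\nu\delta)\}$. The divergence is at most $c_1^2\delta^2$.

We apply these with three choices of $\delta$.

First take $\delta=\sqrt{\log(1/\eta)/n}$, and use either the rotation pair $\pm z$ or the length pair. The two-point bound gives probability at least $\eta^{1/4}/4>\eta$.

Next, if $\tau>0$, take $\delta=\tau$. By Pinsker's inequality, the two laws in either pair are within total variation distance $\tau$. One sampling law is then compatible with both targets, and the error probability is at least $1/2$.

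Finally take $\delta=\sqrt{k(s)/n}$ in the rotation family. If $k(s)<200$, the first choice already gives the required order. Otherwise $d\ge200$, and $l=\min\{s-1,\lfloor(d-1)/4\rfloor\}$ is at least $s/8$. By Lemma 4.10 of Massart (2007), there are $M$ binary vectors of length $d-1$ and weight $l$, with pairwise Hamming distances greater than $l/2$, such that

$$\log M\ge0.233\,l\log\frac{d-1}l\ge\frac{k(s)}{70}.$$

The last step uses $(d-1)/l\ge\max\{4,d/s\}$. After normalization these vectors are $2^{-1/2}$-separated. The error probability is at least $1-70\{4c_1^2+(\log2)/200\}>1/2$.

We have obtained lower bounds of order $a\min\{1,\delta/\sqrt J\}$ for all three choices, and of order $\min\{a,\nu\delta\}$ for the first two. The largest of these five quantities is at least $\min\{a,R\}/5$. ∎

**Proof of Proposition 2.1.** Use the rotation family with $t=\gamma_+$, and replace $J$ by $(1-t)^2/t$. If $t=1$, take $r=c_1$. The divergence between the laws of the covariates is the first term of (A.1), so it is again at most $4c_1^2\delta^2$.

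The sine of the angle is a metric on lines. Since $v_z^Tv_{z'}\ge0$, we have $\sin\angle(v_z,v_{z'})\ge r\|z-z'\|/\sqrt2$. The first and third choices of $\delta$ therefore give $\sin\angle(\hat v,u)\ge c\min\{1,\delta_s/\sqrt J\}$ with probability greater than $\eta$ under some model. Finally, $\|\hat\alpha\hat v-au\|\ge a\sin\angle(\hat v,u)$. ∎

## Appendix B: Proofs for Section 3

Multiplying all covariates and responses by one positive number changes neither $\beta$ nor the estimators. We therefore assume $\lambda_1=1$ and $\sigma=\nu$ from now on.

Under the model, $V=\beta^TD+\tilde\epsilon$, where $\tilde\epsilon=\epsilon-\epsilon'$ is symmetric and independent of $D$. By (E2) and (3.2),

$$\mathbb P(|w^TD|\ge\|w\|_\Sigma)\ge1/3\quad\text{for every }w. \tag{B.1}$$

For $v$ as in (3.1), write $q=\|v\|_\Sigma^2=1-(1-t)\sin^2\theta$. Then $u^T\Sigma v=\cos\theta$. When $q>0$,

$$\min_b\|u-bv\|_\Sigma^2=\frac{t\sin^2\theta}{q},\quad\text{attained at }b=\frac{\cos\theta}q. \tag{B.2}$$

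**Proof of Proposition 3.1.** If $t=0$, then $v^TD=\cos\theta\,u^TD$ almost surely and the claim is immediate.

Otherwise, by (E3), $v^TD/u^TD$ is Cauchy with location $\cos\theta$ and scale $\omega=\sqrt t\sin\theta$. It lies in $(-1,1)$ with probability $\phi/\pi$, where

$$\phi=\arctan\frac{1-\cos\theta}{\omega}+\arctan\frac{1+\cos\theta}{\omega}\in(0,\pi).$$

The addition formula gives

$$\cot\phi=\frac{\omega^2-\sin^2\theta}{2\omega}=-\frac{(1-t)\sin\theta}{2\sqrt t}.$$

The expected sign is $2\phi/\pi-1$, which is the stated value. ∎

**Lemma B.1.** *For $r>0$ and $y\in\mathbb R$,*

$$\mathbb P(|\tilde\epsilon|<r)\ge\tfrac1{12}\min\{1,r/\nu\},\qquad\mathrm{sign}(y)\,\mathbb E\,\mathrm{sign}(y+\tilde\epsilon)\ge\mathbb P(|\tilde\epsilon|<|y|).$$

*Proof.* Split $[\mu_\epsilon-\nu,\mu_\epsilon+\nu]$ into $N=\lfloor2\nu/r\rfloor+1$ intervals of length less than $r$. By (3.2) and the Cauchy–Schwarz inequality, $\epsilon$ and $\epsilon'$ fall in the same one with probability at least $1/(4N)$. This proves the first claim. For $y\ne0$, symmetry shows that the left side of the second claim equals $\mathbb P(-|y|<\tilde\epsilon\le|y|)$. ∎

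**Lemma B.2.** *For every $w\in\mathbb R^d$,*

$$\mathbb E\,\mathrm{sign}\big(|V-w^TD|-|V-\beta^TD|\big)\ge\tfrac1{72}\min\{1,\|w-\beta\|_\Sigma/\nu\}.$$

*Proof.* Put $y=(\beta-w)^TD$. The sign equals $\mathrm{sign}(y)\,\mathrm{sign}(y/2+\tilde\epsilon)$. By Lemma B.1, its expectation given $D$ is at least $\frac1{12}\min\{1,|y|/(2\nu)\}$. Now apply (B.1). ∎

Let $F$ and $G$ be the expectations of $\hat F$ and $\hat G$ under the uncontaminated model.

**Lemma B.3.** *For an absolute constant $C_0$, with probability at least $1-\eta/2$, all pairs of candidates satisfy*

$$\max\{|\hat F-F|,|\hat G-G|\}(p',p)\le\mathrm{pen}(v)+\mathrm{pen}(v')+C\delta_0.$$

*Proof.* For a class of sets of VC dimension at most $h$, the empirical and true probabilities differ uniformly by at most $C\sqrt{(h+y)/m}$, with probability at least $1-e^{-y}$. This is Theorem 8.3.23 of Vershynin (2018) together with the bounded differences inequality.

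Fix the supports of $v$ and $v'$, of sizes $j$ and $l$. Since $\mathrm{sign}(|A|-|B|)=\mathrm{sign}(A-B)\,\mathrm{sign}(A+B)$, each summand of $\hat F$ or $\hat G$ is a product of the signs of two linear forms. These forms involve at most $j+l+1$ fixed coordinates of $(D,V)$. The set where the product equals $1$ is a union of two intersections of two halfspaces, and so is the set where it equals $-1$. These classes have VC dimension at most $C(j+l)$.

Apply the inequality to the four classes with $y=2k(j)+2k(l)+\log(8/\eta)$. We have $\binom dj\le e^{k(j)}$ and $k(j)\ge j$, so $\sum_j\binom dje^{-2k(j)}<1$. A union bound over the supports therefore has failure probability at most $\eta/2$. This controls the deviations from the expectations under the sampling law.

Contamination moves the law of $(D,V)$ by at most $2\tau$ in total variation. It thus moves each expectation by at most $4\tau$. ∎

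**Lemma B.4.** *Let $v$ be a fixed unit vector with $q\ge1/2$, and let $\delta_0\le c$. With probability at least $1-\eta/2$,*

$$\|\hat\alpha(v)v-\beta\|\le20|\alpha|\sin\theta+C\nu\delta_0.$$

*Proof.* The vector $\hat\alpha(v)v$ is unchanged when $v$ is replaced by $-v$, so we may assume (3.1). Put $b=\cos\theta/q$. Under the model,

$$W:=\frac V{v^TD}-\alpha b=\alpha\frac{(u-bv)^TD}{v^TD}+\frac{\tilde\epsilon}{v^TD}.$$

Since $(u-bv)^T\Sigma v=0$, property (E2) and the symmetry of $\tilde\epsilon$ show that $W$ is symmetric.

By (E3) and (B.2), the ratio $(u-bv)^TD/v^TD$ is centered Cauchy with scale at most $2\sin\theta$. Its magnitude exceeds $16\sin\theta$ with probability at most $\frac2\pi\arctan\frac18<\frac1{12}$. By (B.1), $|v^TD|\ge1/2$ with probability at least $1/3$. So, with probability at least $1/4$, the ratio has magnitude at most $16\sin\theta$ and $|v^TD|\ge1/2$. This event is independent of $\tilde\epsilon$. For $0<y\le1$, Lemma B.1 then gives

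$$\mathbb P\big(|W|\le16|\alpha|\sin\theta+2\nu y\big)\ge y/48.$$

Under the sampling law, each tail beyond this threshold has probability at most $1/2-y/96+2\tau$. Take $y=C\delta_0$ with $C$ large. By Hoeffding's inequality, with probability at least $1-\eta/2$, fewer than half of the observations fall in each tail. Hence $|\hat\alpha(v)-\alpha b|\le16|\alpha|\sin\theta+2\nu y$.

Both $\cos\theta$ and $q$ lie in $[\cos^2\theta,1]$, so $|b-1|\le2\sin^2\theta$. Also $\|v-u\|\le\sqrt2\sin\theta$. The triangle inequality completes the proof. ∎

**Proof of Theorem 3.2.** Work on the event of Lemma B.3, and let $p_0=(\alpha,u)$. By Proposition 3.1 and Lemma B.2, we have $F(p',p_0)\le0$ and $G(p',p_0)\le0$ for every challenger $p'$. Therefore

$$\Psi(\hat p)\le\Psi(p_0)\le2\,\mathrm{pen}(u)+C\delta_0.$$

Using $p_0$ as the challenger against $\hat p$ gives

$$\begin{aligned}\max\{F,G\}(p_0,\hat p)&\le\max\{\hat F,\hat G\}(p_0,\hat p)+\mathrm{pen}(\hat v)+\mathrm{pen}(u)+C\delta_0\\&\le\Psi(\hat p)+2\,\mathrm{pen}(u)+C\delta_0\;\le\;C\delta_s.\end{aligned}$$

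Choose $c$ so that the last bound is below $1/100$. Let $\theta$, $t$ and $q$ correspond to $\hat v$, and suppose that $\theta>0$. Proposition 3.1 gives $t>0$ and

$$\frac{(1-t)\sin\theta}{\sqrt t}\le C\delta_s. \tag{B.3}$$

Lemma B.2, (B.2) and $q\le1$ give

$$|\alpha|\sqrt t\,\sin\theta\le\|\hat b\hat v-\beta\|_\Sigma\le C\nu\delta_s. \tag{B.4}$$

The same $t\in[\gamma_-,\gamma_+]$ occurs in both inequalities. Dividing (B.4) by $\nu$, squaring and adding yields

$$I_{|\alpha|}(t)\sin^2\theta\le C\delta_s^2.$$

The function $y\mapsto y^2/I_y(t)$ is nondecreasing on $(0,\infty)$. Hence

$$|\alpha|\sin\theta\le Ca\min\{1,\delta_s/\sqrt{J_a}\},$$

which is trivially true when $\alpha=0$ or $\theta=0$.

By (B.3), $q\ge1-C\delta_s\ge1/2$, and $q=1$ when $\theta=0$. The vector $\hat v$ is independent of the block $B_3$. Applying Lemma B.4 conditionally on $B_1$ finishes the proof. ∎

## Appendix C: Proof of Theorem 4.1

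Let $\|x\|_{(l)}$ be the largest Euclidean norm of a subvector of $x$ with at most $l$ entries. We use a thresholding bound of the type in Jain et al. (2014). If $\|y\|_0\le s$, then

$$\|H_{Ks}(x)-y\|\le(1+K^{-1/2})\,\|x-y\|_{(2Ks)}. \tag{C.1}$$

This is trivial if $Ks\ge d$. Otherwise, let $A$ be the retained set and let $S\supseteq\mathrm{supp}(y)$ have size $s$. Put $l=|S\setminus A|$. If $l>0$, then

$$\|x_{S\setminus A}\|^2\le\frac{l}{Ks-s+l}\,\|x_{A\setminus S}\|^2\le\frac1K\|(x-y)_{A\setminus S}\|^2.$$

Now (C.1) follows from $\|H_{Ks}(x)-y\|\le\|(x-y)_{A\cup S}\|+\|x_{S\setminus A}\|$.

**Initialization.** Put $T=\mathrm{Tr}(\Sigma)$ and $g=\mathbb E\hat g$. The reflection $2uu^T-\mathbf I_d$ preserves $u^TD$, $\|D\|$ and the law of $D$. It therefore fixes $g$, so $g$ is a multiple of $u$.

For $Z\sim N(0,\Sigma)$, we have $\mathbb P(|u^TZ|<1/20)\le1/25$ and $\mathbb P(\|Z\|>5\sqrt T)\le1/25$. By (E1) and (B.1), the event

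$$|u^TD|\ge1,\qquad|u^TD|/\|D\|\ge1/(100\sqrt T)$$

has probability at least $1/4$. Conditioning on $D$ and using Lemma B.1, we get

$$\|g\|=|u^Tg|\ge c\min\{1,|\alpha|/\nu\}/\sqrt T.$$

Next we bound the fluctuations. Since all $\lambda_j\le1$,

$$\mathbb P(\|Z\|^2\le T/2)\le e^{T/8}\prod_j(1+\lambda_j/2)^{-1/2}\le e^{-T/16}.$$

For a unit vector $w$ and $0\le y\le\sqrt T$, it follows that

$$\mathbb P\big(\sqrt T\,|w^TD|/\|D\|>y\big)\le2e^{-y^2/4}+e^{-T/16}\le3e^{-y^2/16}.$$

The probability is zero for $y>\sqrt T$. So every unit projection of a summand of $\sqrt T\hat g$ is sub-Gaussian with an absolute constant.

The unit vectors with at most $2s$ nonzero entries have a support-by-support $1/2$-net of size at most $e^{Ck(s)}$. A union bound over this net gives $\|\hat g-g\|_{(2s)}\le C\bar\delta/\sqrt T$ with probability at least $1-\eta/4$. By (C.1) with $K=1$, the initial angle satisfies

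$$\sin\theta\le\frac{\|H_s(\hat g)-g\|}{\|g\|}\le C(1+\nu/|\alpha|)\,\bar\delta. \tag{C.2}$$

For small $c$ this gives $q\ge1/2$, and Lemma B.4 proves (a).

**One iteration.** Choose $K$ and $r_0\in(0,1/2]$ such that

$$(1+K^{-1/2})(1-r_0^2)^{-1/2}\le\gamma_0^{-1/2}.$$

From here on, constants may depend on $\gamma_0$. By (C.2), the initial vector has $\sin\theta\le r_0$.

Consider step $j$, and condition on the current vector $v$, assuming $\sin\theta\le r_0$. The update is odd in $v$, so we may assume (3.1). Write $\hat w=\Sigma v/q+\Delta$.

Let $e_l$ be the $l$-th coordinate vector. By (E3), the $l$-th coordinate of $D/v^TD$ is Cauchy with location $(\Sigma v)_l/q$. The vector $e_l-(u_l/\cos\theta)v$ is orthogonal to $u$ and has length at most $1+\sqrt2$. Since $q\ge1/2$, the Cauchy scale is at most $4\sqrt\gamma$.

If $\gamma=0$, then $\Delta=0$. Otherwise put $W_l=\min\{1,|\Delta_l|/(4\sqrt\gamma)\}$. For $y\in[0,1]$, a standard Cauchy variable exceeds $y$ with probability at most $1/2-y/4$. Hoeffding's inequality gives $\mathbb P(W_l>y)\le2e^{-N_jy^2/8}$ for all $y\ge0$. Integrating this bound gives $\mathbb E\exp(N_jW_l^2/16)\le3$.

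Let $\eta_j=\eta/(8j^2)$. By Markov's inequality, with probability at least $1-\eta_j$,

$$\sum_{l=1}^d\exp(N_jW_l^2/16)\le3d/\eta_j.$$

This step needs no independence between coordinates. On this event, Jensen's inequality shows that every index set $A$ of size $h=\min\{2Ks,d\}$ satisfies

$$\sum_{l\in A}W_l^2\le\frac{16h}{N_j}\log\frac{3d}{h\eta_j}\le Cj^3\bar\delta^2.$$

Here we used $N_j\ge cn/j^2$, which holds because $L^2\le4\bar\delta^{-1/2}\le4n^{1/4}$. The right side is at most $C\bar\delta^{5/4}<1$. Hence no $W_l$ is truncated, and $\|\Delta\|_{(2Ks)}\le C\sqrt\gamma\,j^2\bar\delta$.

We have

$$\frac q{\cos\theta}\,\hat w=u+\tan\theta\,\Sigma z+\frac q{\cos\theta}\,\Delta,\qquad\|\Sigma z\|\le\gamma.$$

The sine of the new angle $\theta'$ is the distance from $u$ to the line through $H_{Ks}(\hat w)$. By (C.1) and the choice of $K$ and $r_0$,

$$\sin\theta'\le(1+K^{-1/2})\big(\gamma\tan\theta+2\|\Delta\|_{(2Ks)}\big)\le\sqrt\gamma\,\big(\sin\theta+Cj^2\bar\delta\big). \tag{C.3}$$

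**Conclusion.** Since $j^2\bar\delta\le4\bar\delta^{1/2}$, inequality (C.3) preserves $\sin\theta\le r_0$ when $c$ is small. Iterating over $j=L,\dots,1$ shows that the final angle satisfies

$$\sin\theta\le\gamma^{L/2}+C\bar\delta\sum_{j\ge1}j^2\gamma^{j/2}\le C\sqrt\gamma\,\bar\delta.$$

The last step uses $\gamma_0^{(L-1)/2}\le CL^{-4}\le C\bar\delta$.

The batches fit inside $B_2$ because $\sum_j1/(2j^2)<1$. Their failure probabilities sum to less than $\eta/4$. Lemma B.4, applied conditionally on $B_1$ and $B_2$, proves (b). ∎

## References

Bair, E., Hastie, T., Paul, D. and Tibshirani, R. (2006). Prediction by supervised principal components. *JASA* 101.

Baraud, Y., Birgé, L. and Sart, M. (2017). A new method for estimation and model selection: ρ-estimation. *Invent. Math.* 207.

Cai, T. T., Ma, Z. and Wu, Y. (2013). Sparse PCA: optimal rates and adaptive estimation. *Ann. Statist.* 41.

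Castelli, L., Gannaz, I. and Marteau, C. (2023). A non-asymptotic analysis of the single component PLS regression. arXiv:2310.10115.

Chen, M., Gao, C. and Ren, Z. (2018). Robust covariance and scatter matrix estimation under Huber's contamination model. *Ann. Statist.* 46.

Cook, R. D., Helland, I. S. and Su, Z. (2013). Envelopes and partial least squares regression. *JRSS B* 75.

Fang, K.-T., Kotz, S. and Ng, K. W. (1990). *Symmetric Multivariate and Related Distributions*. Chapman and Hall.

Feng, L. (2026). High-dimensional data analysis for elliptically symmetric distributions. arXiv:2604.13944.

Gao, C. (2020). Robust regression via multivariate regression depth. *Bernoulli* 26.

Han, F. and Liu, H. (2013). Robust sparse principal component regression under the high dimensional elliptical model. *NIPS* 26.

Han, F. and Liu, H. (2018). ECA: high-dimensional elliptical component analysis in non-Gaussian distributions. *JASA* 113.

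Jain, P., Tewari, A. and Kar, P. (2014). On iterative hard thresholding methods for high-dimensional M-estimation. *NIPS* 27.

Lugosi, G. and Mendelson, S. (2020). Risk minimization by median-of-means tournaments. *J. Eur. Math. Soc.* 22.

Massart, P. (2007). *Concentration Inequalities and Model Selection*. Springer.

Pitman, E. J. G. (1937). The "closest" estimates of statistical parameters. *Proc. Cambridge Philos. Soc.* 33.

Sen, P. K. (1968). Estimates of the regression coefficient based on Kendall's tau. *JASA* 63.

Tsukuda, K. and Matsuura, S. (2026). Hybrid principal component analysis in multivariate allometric regression. arXiv:2606.30994.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Vu, V. Q. and Lei, J. (2012). Minimax rates of estimation for sparse PCA in high dimensions. *AISTATS*.

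Yuan, X.-T. and Zhang, T. (2013). Truncated power method for sparse eigenvalue problems. *JMLR* 14.

Zhao, P., Wang, H. and Feng, L. (2024). Spatial sign based principal component analysis for high dimensional data. arXiv:2409.13267.

Zhu, G. and Su, Z. (2020). Envelope-based sparse partial least squares. *Ann. Statist.* 48.
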